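# Admissibility of the Optimal Covariant Estimate of Shift Parameter of a Pure State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the optimal covariant estimate of a real shift parameter of a pure quantum state has error $x$ with finite variance, and put $K(L)=\mathsf E[x^4/(1+x^2/L^2)]$. If $\int^\infty dL/K(L)$ diverges, the estimate is admissible for quadratic loss among all measurements. If the integral converges and the tail of $x$ satisfies a decay condition, another measurement has strictly smaller mean square error at every value of the parameter. For tails of order $t^{-\nu}$, $\nu>2$, such an improvement exists exactly when $\nu<3$. In explicit examples the improvement is by an arbitrarily large factor over any prescribed number of standard deviations.

## 1. Introduction

Symmetry has been a principal source of exact solutions in quantum estimation theory from its beginning [8], [9]. For the shift parameter $\theta\in\mathbb R$ of a pure state $e^{-i\theta A}|\psi\rangle$ there is an optimal covariant estimate $M_*$. Its variance $\mathsf D^*$ is a quarter of the Fisher information of the distribution of $A$ [10]. Holevo [11] found the asymptotics of this estimate for $n$ independent copies and compared it with Pitman's classical estimate. He also remarked that the restriction to covariant estimates seems to matter.

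Removing that restriction does not lower the maximal mean square error. It does raise the question whether $M_*$ is *admissible*: can another measurement have mean square error at most $\mathsf D^*$ for all $\theta$, and smaller for some? The related results known to us are of three kinds.

1) Classical location models. Stein [20] proved that Pitman's estimate of one parameter is admissible under a moment condition, which for a single observation is just finiteness of the variance. Counterexamples exist when an ancillary statistic is present and the moment conditions fail [4], [15]. For a Gaussian mean in three or more dimensions there is the James–Stein improvement [12].

2) Recurrence criteria. Brown [5] and Eaton [6] connected the admissibility of classical estimates with the recurrence of Markov processes. Our integral test has the form of such a criterion.

3) Quantum models. Salmon, Strelchuk and Arvidsson-Shukur [18] showed that refinable or uninformative measurements are inadmissible, and proposed to characterize the admissible estimates for a given family of states. James–Stein processing of measurement outcomes in multiparameter models is studied in [19], [17].

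In the present paper we give an integral test for the admissibility of $M_*$ when $\mathsf D^*<\infty$. Sec. 2 fixes the notation. In Sec. 3 we bound the possible improvement and show that divergence of the integral excludes any improvement. In Sec. 4 we prove the converse under a decay condition (R) on the tail of the error. In particular, if the tail is of order $t^{-\nu}$ with $2<\nu<3$, the bound $\mathsf D^*$ can be beaten at every $\theta$, by an amount of order $(1+|\theta|)^{2-\nu}$, and this order is optimal. By Stein's theorem, no processing of the outcome of $M_*$ achieves this: the measurement itself has to change.

Sec. 5 gives an improved observable in closed form. Sec. 6 treats multiple observations. For example, let time be read from $n$ free Gaussian wave packets at rest on the line. Then $M_*$ has infinite variance for $n\le4$, is inadmissible for $n=5$, and is admissible for $n\ge6$.

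Throughout, the state is pure, the parameter is one-dimensional and the loss is quadratic. We do not settle the case where the integral converges and (R) fails.

## 2. Estimates and Their Risks

An *estimate* is a probability operator valued measure $M$ on $\mathbb R$. Its *risk* is
$$
R_M(\theta)=\int (x-\theta)^2\langle\psi_\theta|M(dx)\psi_\theta\rangle,\qquad \psi_\theta=V_\theta\psi,\quad V_\theta=e^{-i\theta A}.
$$
As in [11], the observable $A$ is assumed to have a probability density $p(\lambda)$ in the state $\psi$.

Let $\mathcal D$ be the linear span of the vectors $\psi_\theta$, and $\mathcal H_*$ its closure. Every estimate can be compressed to $\mathcal H_*$, and every estimate on $\mathcal H_*$ can be extended, without change of risk. We may therefore work in $L^2(\mathbb R)$, with $A$ the multiplication by $\lambda$ and
$$
\psi=\sqrt p,\qquad \mathcal H_*=L^2(\{\psi>0\}).
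$$
The Fourier transform $\tilde\varphi(x)=(2\pi)^{-1/2}\int e^{ix\lambda}\varphi(\lambda)d\lambda$ takes $Q=i\,d/d\lambda$ into multiplication by $x$. In this representation $M_*$ has the same statistics as $Q$ (see [11], Theorem 1). Its error has the even density $p^*(x)=|\tilde\psi(x)|^2$. We assume that its variance
$$
\mathsf D^*=\int x^2p^*(x)dx=\|\psi'\|^2
$$
is finite, that is, $\psi$ belongs to the Sobolev space $H^1(\mathbb R)$. Since $\psi'=0$ a.e. on $\{\psi=0\}$, we have $\psi'\in\mathcal H_*$.

For quadratic loss one can replace estimates by operators (cf. [16]). We use two theorems of Naimark [1]: every estimate is the compression of a spectral measure, and every densely defined symmetric operator has a selfadjoint extension in a larger space.

By the first theorem, if $R_M$ is finite then $X=\int xM(dx)$ is symmetric on $\mathcal D$, and
$$
R_M(\theta)\ge\|(X-\theta)\psi_\theta\|^2. \tag{1}
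$$
Conversely, let $X:\mathcal D\to L^2(\mathbb R)$ be symmetric. The second theorem, applied to the compression of $X$ to $\mathcal H_*$, gives an estimate with
$$
R_M(\theta)\le\|(X-\theta)\psi_\theta\|^2\quad\text{for all }\theta. \tag{2}
$$
Write $X=Q-Y$. Since $(Q-\theta)\psi_\theta=iV_\theta\psi'$,
$$
\|(X-\theta)\psi_\theta\|^2=\mathsf D^*-g_Y(\theta)+\|Y\psi_\theta\|^2,\qquad g_Y(\theta):=2\,\mathrm{Re}\langle Y\psi_\theta|iV_\theta\psi'\rangle. \tag{3}
$$

Our results are stated in terms of
$$
\Omega(L)^2=\int\frac{x^4}{L^2+x^2}\,p^*(x)dx,\qquad K(L)=L^2\Omega(L)^2,\qquad L>0.
$$
Both functions are positive and continuous. The function $K$ increases, and $\Omega$ decreases to zero.

We shall need the following smoothing of $\psi$:
$$
\eta_L(k)=\tfrac L2e^{-L|k|},\qquad f=\eta_L*\psi,\qquad r=\psi-f.
$$
Then $f>0$ and $|f'|\le Lf$. Also $\tilde r=x^2(L^2+x^2)^{-1}\tilde\psi$, so that
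$$
f''=-L^2r,\qquad \|r'\|^2+L^2\|r\|^2=\langle r'|\psi'\rangle=\Omega(L)^2. \tag{4}
$$

**Lemma 1.** *The function $y_L=f'/f$ satisfies $|y_L|\le L$ and*
$$
\|\psi'-\psi\,y_L(\cdot+k)\|\le2(1+L|k|)^2\,\Omega(L),\qquad k\in\mathbb R .
$$

*Proof.* By (4), $\|f''\|\le L\Omega$. Integration by parts gives $\int f'^4/f^2=3\int f'^2f''/f$, whence $\|y_Lf'\|\le3\|f''\|$.

Denote $\varphi_k=\varphi(\cdot-k)$. We have to bound the norm of
$$
\psi_k'-y_L\psi_k=(r_k'-y_Lr_k)+(f_k'-f')-y_L(f_k-f+kf')+ky_Lf'.
$$
The four terms have norms at most $2\Omega$, $L|k|\Omega$, $L^2k^2\Omega/2$ and $3L|k|\Omega$. $\Box$

## 3. The Lower Bound

In this Section $C$ denotes absolute constants.

**Theorem 1.** *Let $\mathsf D^*<\infty$, and let $M$ be any estimate with $R_M(\theta)\le\mathsf D^*$ for all $\theta$. Then*
$$
\frac1{2L}\int_{-L}^LR_M(\theta)d\theta\ \ge\ \mathsf D^*-C\,\Omega(L)^2,\qquad L>0. \tag{5}
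$$
*If moreover*
$$
\int_1^\infty\frac{dL}{K(L)}=\infty, \tag{6}
$$
*then $R_M\equiv\mathsf D^*$. Thus (6) implies that $M_*$ is admissible.*

Since $K(L)\le\frac L2\int|x|^3p^*(x)dx$, a finite third absolute moment is sufficient. The proof uses wide prior weights, as in Blyth's method [2], and ends with a differential inequality, as in Karlin [13]. The quantum ingredient is the use of the symmetry of $Y$.

*Proof.* Let $X=Q-Y$ be the first moment operator of $M$. Put
$$
e(\theta)=\|Y\psi_\theta\|^2,\qquad\delta(\theta)=\mathsf D^*-R_M(\theta)\ge0 .
$$
By (1) and (3), $e+\delta\le g_Y$, and hence $e\le4\mathsf D^*$. The function $\theta\mapsto X\psi_\theta$ is measurable, being the limit of the continuous functions $\int_{-N}^NxM(dx)\psi_\theta$.

Fix $L$ and let
$$
a(\theta)=(1+\theta^2/L^2)^{-1}=\int\eta_L(k)e^{-ik\theta}dk .
$$
Consider the Hilbert–Schmidt operators $\Xi,G,G_1$ from $L^2(d\theta)$ to $L^2(d\lambda)$ with the respective kernels
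$$
a(\theta)(Y\psi_\theta)(\lambda),\qquad a(\theta)e^{-i\theta\lambda}\psi(\lambda),\qquad a(\theta)e^{-i\theta\lambda}\psi'(\lambda).
$$
The trace class operator $\Xi^*G$ has the kernel $a(\theta)a(\theta')\langle Y\psi_\theta|\psi_{\theta'}\rangle$. It is selfadjoint because $Y$ is symmetric. Hence $\mathrm{Tr}\,\Xi^*GH$ is real for every bounded selfadjoint $H$, and
$$
\int a^2g_Y\,d\theta=-2\,\mathrm{Im\,Tr}\,\Xi^*G_1=-2\,\mathrm{Im\,Tr}\,\Xi^*(G_1-GH).
$$

Let $H$ act on $h\in L^2(d\theta)$ by multiplying $\int e^{-i\theta\mu}h(\theta)d\theta$ by $y_L(\mu)$. Then $G_1-GH$ has the kernel
$$
\int\eta_L(k)e^{-i\theta(\lambda+k)}\,[\psi'(\lambda)-\psi(\lambda)y_L(\lambda+k)]\,dk .
$$
Denote by $\rho(\theta)$ the norm of this kernel in $L^2(d\lambda)$. Lemma 1, combined with Minkowski's inequality and with Plancherel's theorem respectively, gives
$$
\rho(\theta)\le C\,\Omega(L),\qquad\int\rho^2d\theta\le CL\,\Omega(L)^2. \tag{7}
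$$
The trace identity above gives
$$
\int a^2(e+\delta)\,d\theta\le2\int a\sqrt e\,\rho\,d\theta. \tag{8}
$$
Since $2a\sqrt e\rho\le a^2e+\rho^2$, and $a\ge1/2$ on $[-L,L]$, the bound (5) follows.

Next put
$$
v(t)=(1+|t|^{1/2})^{-8},\qquad w(t)=\frac{|t|^{1/2}}{1+|t|^{1/2}},\qquad E(L)=\int e(\theta)v(\theta/L)d\theta .
$$
The functions $v(\theta/L)$ and $a(\theta)^2$ are comparable up to absolute constants, and
$$
LE'(L)=4\int e(\theta)v(\theta/L)w(\theta/L)d\theta .
$$
By (7), $\int\rho(\theta)^2w(\theta/L)^{-1}d\theta\le CL\Omega(L)^2$. Applying the Cauchy–Schwarz inequality to (8), we get
$$
E(L)^2\le C\,K(L)\,E'(L).
$$
If $E(1)>0$, this yields $\int_1^\infty dL/K(L)\le C/E(1)$. So under (6) we have $Y\psi_\theta=0$ for almost all $\theta$.

By symmetry of $Y$, every vector $Y\psi_{\theta'}$ is then orthogonal to almost all $\psi_\theta$, and hence to $\mathcal H_*$. Since $V_{\theta'}\psi'\in\mathcal H_*$, we obtain $g_Y\equiv0$ and $\delta\equiv0$. $\Box$

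## 4. Improving the Covariant Estimate

For the converse we impose the following decay condition.

(R) *There is an integer $m\ge1$ such that $\Omega(2^mL)\le\frac12\Omega(L)$ for all sufficiently large $L$.*

In this Section the positive constants $c,C$ may depend on the state.

**Theorem 2.** *Let $\mathsf D^*<\infty$ and let (R) hold. If the integral in (6) converges, there is an estimate $M$ with*
$$
R_M(\theta)<\mathsf D^*\quad\text{for every }\theta\in\mathbb R .
$$
*Consequently, under (R), condition (6) is necessary and sufficient for the admissibility of $M_*$.*

The estimate is assembled from corrections which, to first order, move risk from one interval to a longer one. Let $\beta$ be the probability density proportional to $(\theta^{-1}\sin(\theta/4))^4$, and let $\beta_L(\theta)=L^{-1}\beta(\theta/L)$. The next lemma is proved in the Appendix.

**Lemma 2.** *Under (R), for all sufficiently large $L$ and all $L'\ge L$ there is a bounded selfadjoint operator $Y$ such that*
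$$
g_Y=\beta_L-\beta_{L'},\qquad\|Y\psi_\theta\|\le C\,K(L)^{-1/2}\min(1,L'/|\theta|),
$$
*where $C$ does not depend on $L,L',\theta$.*

*Proof of Theorem 2.* Convergence of the integral implies $K(L)\to\infty$. Take $L_0$ large and define $L_j$ by $K(L_j)=4^jK(L_0)$. Then $2^{-j}L_j$ is proportional to $1/\Omega(L_j)$, so $L_{j+1}\ge2L_j$. By (R), the nondecreasing sequence $t_j=2^{-j}L_{j+1}$ satisfies $t_{j+m}\ge2t_j$.

Since $\int_{L_j}^{L_{j+1}}dL/K(L)\ge c\,4^{-j}L_{j+1}$, we can define positive numbers
$$
J_j=\Big(\sum_{i\ge j}4^{-i}L_{i+1}\Big)^{-1},\qquad s_j=2^{-j}J_j=\Big(\sum_{k\ge0}2^{-k}t_{j+k}\Big)^{-1}.
$$
The sequence $J_j$ increases, and
$$
J_{j+1}-J_j=J_jJ_{j+1}4^{-j}L_{j+1}\ge s_j^2L_{j+1}. \tag{9}
$$
The sequence $s_j$ is nonincreasing, with $s_{j+m}\le s_j/2$. Therefore
$$
\sum_{j\ge i}s_j\le2m\,s_i,\qquad\sum_{j<i}s_jL_{j+1}=\sum_{j<i}J_jt_j\le4m\,s_iL_i. \tag{10}
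$$

Let $Y_j$ be the operator of Lemma 2 for the pair $(L_j,L_{j+1})$, and put $Y=\sum_{j\ge0}J_jY_j$. Given $\theta$, let $i\ge0$ be the least index with $|\theta|\le L_{i+1}$. By (10),
$$
\sum_jJ_j\|Y_j\psi_\theta\|\le C\sum_js_j\min(1,L_{j+1}/|\theta|)\le Cs_i .
$$
Thus $Y$ is well defined and symmetric on $\mathcal D$, and $\|Y\psi_\theta\|\le Cs_i$.

We have $J_j\beta_{L_{j+1}}\le Cs_j/t_j\to0$. Summation by parts and (9) therefore give
$$
g_Y(\theta)=J_0\beta_{L_0}(\theta)+\sum_{j\ge0}(J_{j+1}-J_j)\beta_{L_{j+1}}(\theta)\ \ge\ s_i^2\min_{[-1,1]}\beta ,
$$
and the last minimum is positive. Apply (2) and (3) to $X=Q-\varepsilon Y$. For a small $\varepsilon>0$ independent of $\theta$ we obtain
$$
R_M(\theta)\le\mathsf D^*-c\,s_i^2<\mathsf D^*.\qquad\Box \tag{11}
$$

**Corollary.** *Suppose that $\int_{|x|>t}p^*(x)dx\asymp t^{-\nu}(\log t)^\sigma$ as $t\to\infty$, where $\nu>2$ and $\sigma\in\mathbb R$. Then $M_*$ is admissible if and only if $\nu>3$, or $\nu=3$ and $\sigma\le1$.*

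*If $2<\nu<3$ and $\sigma=0$, there is an estimate with*
$$
R_M(\theta)\le\mathsf D^*-c\,(1+|\theta|)^{2-\nu}\quad\text{for all }\theta .
$$
*In this case, for every estimate with $R_M\le\mathsf D^*$, the mean of $\mathsf D^*-R_M$ over $[-L,L]$ is $O(L^{2-\nu})$.*

*Proof.* For $\nu>3$ the third absolute moment is finite. For $2<\nu\le3$, integration by parts gives $\Omega(L)^2\asymp L^{2-\nu}(\log L)^\sigma$. Hence (R) holds, and the integral in (6) behaves as $\int^\infty L^{\nu-4}(\log L)^{-\sigma}dL$.

If $\nu<3$ and $\sigma=0$, then in the preceding proof $4^j\asymp L_j^{4-\nu}$ and $L_{j+1}\asymp L_j$. So $J_j\asymp L_j^{3-\nu}$ and $s_j^2\asymp L_j^{2-\nu}$. It remains to use (11) and (5). $\Box$

## 5. An Explicit Case

Let $A$ have the gamma density
$$
p(\lambda)=\lambda^{\nu-1}e^{-\lambda}/\Gamma(\nu),\qquad\lambda>0. \tag{12}
$$
All moments of $A$ are finite, so the regularity assumption (A) of [11] holds. The error density $p^*(x)$ is proportional to $(1+4x^2)^{-(\nu+1)/2}$. Hence $\mathsf D^*=\infty$ for $\nu\le2$, and $\mathsf D^*=1/(4(\nu-2))$ for $\nu>2$. In the latter case, by the Corollary, $M_*$ is admissible exactly when $\nu\ge3$.

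Let $2<\nu<3$, and put $\alpha=\nu-2$, $\gamma=(\nu-1)/2$. For $\tau>0$ consider the operator
$$
(X_\tau\varphi)(\lambda)=i\varphi'(\lambda)-i\tau\int_0^\infty\frac{\mathrm{sign}(\mu-\lambda)}{\max(\lambda,\mu)^2}\,\varphi(\mu)d\mu,\qquad\lambda>0,\quad\varphi\in\mathcal D .
$$

**Theorem 3.** *For the state (12) with $2<\nu<3$, the operator $X_\tau$ is symmetric, and the estimate associated with it by (2) satisfies*
$$
R_M(\theta)\le\mathsf D^*\left[1-\kappa\,(1+4\theta^2)^{-\alpha/2}\right],
$$
*where, with $\mathrm B$ the beta function,*
$$
\kappa=\frac{4\tau}\gamma\left[\frac{\cos(\pi\alpha/2)}{\gamma+1}-\frac{2^{\alpha+2}\tau}3\,\mathrm B(\gamma+1,1-\alpha)\right].
$$
*In particular, for any $\varepsilon>0$ and $N>0$ there are $\nu\in(2,3)$ and an estimate such that $R_M(\theta)<\mathsf D^*$ for all $\theta$, and $R_M(\theta)\le\varepsilon\mathsf D^*$ for $|\theta|\le N\sqrt{\mathsf D^*}$.*

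*Proof.* Write $X_\tau=Q-Y$. For $\varphi\in\mathcal D$ we have $\varphi/\lambda\in L^2$ and $Y\varphi=i\tau U(\varphi/\lambda)$, where
$$
(Uh)(\lambda)=\int_\lambda^\infty\frac{h(\mu)}\mu d\mu-\frac1{\lambda^2}\int_0^\lambda\mu h(\mu)d\mu .
$$
By Hardy's inequalities, each of the two terms is a bounded operator in $L^2(0,\infty)$. This justifies the uses of Fubini's theorem below. In particular $Y$, whose kernel is Hermitian, is symmetric.

Put $z=\frac12+i\theta$ and $h=\psi_\theta/\lambda=\Gamma(\nu)^{-1/2}\lambda^{\gamma-1}e^{-z\lambda}$. Then $V_\theta\psi'=\gamma h-\psi_\theta/2$. Since $\langle Y\psi_\theta|\psi_\theta\rangle$ is real,
$$
g_Y(\theta)-\|Y\psi_\theta\|^2=\langle h|\,[\tau\gamma(U+U^*)-\tau^2U^*U]\,h\rangle .
$$
The kernels of $U+U^*$ and $U^*U$ are real and symmetric. At the point $(\lambda,v\lambda)$, $0<v<1$, they equal respectively
$$
\frac{1-v}\lambda\qquad\text{and}\qquad\frac1\lambda-\frac{1-v}\lambda+\frac v{3\lambda}=\frac{4v}{3\lambda}.
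$$
The three terms come from integration over $(0,v\lambda)$, $(v\lambda,\lambda)$ and $(\lambda,\infty)$. Further,
$$
\int_0^\infty\overline{h(v\lambda)}h(\lambda)d\lambda=\frac{v^{\gamma-1}(z+v\bar z)^{-\alpha}}{\alpha(\alpha+1)} .
$$
Denote $W(v)=\mathrm{Re}\,(z+v\bar z)^{-\alpha}$. From (2), (3) and $\mathsf D^*=1/(4\alpha)$ we obtain
$$
1-\frac{R_M(\theta)}{\mathsf D^*}\ge\frac{4\tau}\gamma\int_0^1v^{\gamma-1}\Big[\gamma(1-v)-\frac43\tau v\Big]W(v)\,dv. \tag{13}
$$
The number $z+v\bar z$ has positive real part, and its modulus lies between $(1-v)|z|$ and $2|z|$. Therefore
$$
\cos(\pi\alpha/2)\le(1+4\theta^2)^{\alpha/2}\,W(v)\le2^\alpha(1-v)^{-\alpha}.
$$
Using the lower bound in the first term of (13) and the upper bound in the second proves the first statement.

For $\tau=3/8$ and $\alpha\to0$ we have $\kappa\to3(\frac23-\frac13)=1$. If $|\theta|\le N\sqrt{\mathsf D^*}$, then $(1+4\theta^2)^{-\alpha/2}\ge(1+N^2/\alpha)^{-\alpha/2}\to1$. This proves the second statement. $\Box$

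## 6. Multiple Observations

For $n$ independent copies the total generator has the density $p^{*n}$. The preceding results thus apply to the optimal covariant estimate $M_*^{(n)}$ of [11], with all entangled measurements allowed as competitors. Denote its variance by $\mathsf D_n^*$.

**Theorem 4.** *If $\mathsf D_k^*<\infty$, then $M_*^{(n)}$ is admissible for every $n\ge2k$.*

The inequalities for higher order Fisher information used in the proof are known [14], [3]. We include their short derivation.

*Proof.* Convolution does not increase Fisher information. So $q=p^{*n}$ can be written as $\psi_1^2*\psi_2^2$ with $\psi_1,\psi_2\in H^1$. Then $q''=4(\psi_1\psi_1')*(\psi_2\psi_2')$, and the Cauchy–Schwarz inequality gives $q''^2\le16\,q\,(\psi_1'^2*\psi_2'^2)$. For $q_\varepsilon=q+\varepsilon$ it follows that
$$
\|q''q_\varepsilon^{-1/2}\|\le4\|\psi_1'\|\|\psi_2'\| .
$$
Integration by parts gives $\int q'^4q_\varepsilon^{-3}=\frac32\int q'^2q''q_\varepsilon^{-2}$, whence $\|q'^2q_\varepsilon^{-3/2}\|\le\frac32\|q''q_\varepsilon^{-1/2}\|$.

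Thus $(\sqrt{q_\varepsilon})''$ stays bounded in $L^2$ as $\varepsilon\to0$, and $\sqrt q\in H^2$. The error of $M_*^{(n)}$ has finite fourth moment, and Theorem 1 applies. $\Box$

The threshold $2k$ cannot be replaced by $ck$ with $c<3/2$. Indeed, for the state (12) with small $\nu$, the variance is finite as soon as $n>2/\nu$, while admissibility begins only at $n\ge3/\nu$.

**Example 1.** Let $\theta$ be time and $A=P^2$ the energy of a free particle on the line. Let the initial wave function in the momentum representation be $\pi^{-1/4}e^{-k^2/2}$. For $n$ particles the energy has the density (12) with $\nu=n/2$. Hence $\mathsf D_n^*=\infty$ for $n\le4$, and $M_*^{(n)}$ is admissible for $n\ge6$.

For $n=5$, take $\tau=1/8$ in Theorem 3. Since $\mathrm B(\frac74,\frac12)\le\mathrm B(\frac32,\frac12)=\frac\pi2$, we have $\kappa\ge\frac{2\sqrt2}3(\frac27-\frac\pi{12})>0$. The risk is therefore below $\mathsf D_5^*$ at all times.

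At $\theta=0$ the function $W(v)=\sqrt{2/(1+v)}$ is convex and at most $\sqrt2$. Applying Jensen's inequality to the first term of (13), we find
$$
1-\frac{R_M(0)}{\mathsf D_5^*}\ge\frac8{21}\Big(\sqrt{\frac{11}7}-\frac{\sqrt2}6\Big)>0.38 .
$$

**Example 2.** For the rectangular wave function in Sec. 6 of [11] we have, after scaling, $\psi(\lambda)=\pi^{-1/2}|\lambda^{-1}\sin\lambda|$. The function $\psi'$ has square summable jumps at the nonzero multiples of $\pi$, and its derivative away from these points is square integrable. Hence $\|\psi'(\cdot+k)-\psi'\|^2\le C|k|$, and
$$
\Omega(L)^2=\frac12\int\eta_L(k)\|\psi'(\cdot+k)-\psi'\|^2dk\le C/L .
$$
By Theorems 1 and 4, the optimal covariant estimate is admissible for every $n\ge1$.

## 7. Appendix

The operator in Lemma 2 will be a symmetrized product of a function of $Q$ and a function $u$ of $A$. We first construct $u$. This step does not require (R).

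**Lemma 3.** *For every $\ell>0$ there is a real function $u$ with $|u|\le1$ and $\phi:=u\psi\in H^1$, such that the number $T=\int(\phi'+u\psi')\psi'\,d\lambda$ is positive and*
$$
\Omega(\ell)+\ell\|\phi\|+\|\phi'\|+\|u\psi'\|\le C\sqrt T, \tag{14}
$$
*where $C$ is an absolute constant.*

*Proof.* Replacing $\psi(\lambda)$ by $\ell^{-1/2}\psi(\lambda/\ell)$, we may assume $\ell=1$. Write $\Omega=\Omega(1)$. All functions in this proof are real. For $|u|\le1$ and $y\in C_c^1(\mathbb R)$ put
$$
\mathcal L(u,y)=\|\psi'-y\psi\|^2-\int(2uy'+u^2)\,p\,d\lambda .
$$
Maximizing pointwise in $u$, we have
$$
E:=\max_u\mathcal L(u,y)\ge\|\psi'-y\psi\|^2+\int\min(y'^2,|y'|)\,p\,d\lambda .
$$

*Step 1: $\Omega\le27\sqrt E$ for every $y$.* Let $\bar y$ be the truncation of $y$ to $[-1,1]$, and let $Z=\|y\bar y\psi\|$. We integrate by parts, and then separate the sets $|y'|\le1$ and $|y'|>1$:
$$
Z^2-Z\sqrt E\le\int y\bar y^2\psi\psi'=-\frac12\int(y\bar y^2)'p\le\frac32\int\bar y^2|y'|\,p\le\frac32\,(Z\sqrt E+E).
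$$
Hence $Z\le3\sqrt E$. Since $|y-\bar y|\le|y\bar y|$, it follows that
$$
\|\psi'-\bar y\psi\|\le4\sqrt E,\qquad\|\bar y\psi'\|\le4\sqrt E. \tag{15}
$$

Take $r$ from (4) with $L=1$, and put $r_1=\max(r,-\psi)\in H^1$. As $r\le\psi$, we have $|r_1|\le\min(|r|,\psi)$. Using $|r_1|\le|r|$ where $|y'|\le1$, and $|r_1|\le\psi$ elsewhere, we get
$$
\int r_1'\,\bar y\psi=-\int r_1\bar y\psi'-\int r_1\bar y'\psi\le4\Omega\sqrt E+\Omega\sqrt E+E .
$$
The function $r-r_1$ equals $r+\psi$ on the set $\{r<-\psi\}$, where $\psi\le|r|$, and vanishes elsewhere. So
$$
\int(r-r_1)'\,\bar y\psi\le\int|r'||r|+\int|r||\bar y\psi'|\le\frac12\Omega^2+4\Omega\sqrt E .
$$
Together with (4) and (15), these bounds give
$$
\Omega^2=\int r'\psi'\le\frac12\Omega^2+13\,\Omega\sqrt E+E,
$$
which implies $\Omega\le27\sqrt E$.

*Step 2: choice of $u$.* We use the minimax theorem [7]: maximum and infimum may be interchanged for a function that is concave and upper semicontinuous on a compact convex set in the first variable, and convex in the second. It applies to $\mathcal L$, with the weak\* topology on the unit ball of $L^\infty$. Thus there is a single $u$ such that
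$$
\mathcal L(u,y)\ge(\Omega/27)^2\quad\text{for all }y\in C_c^1 . \tag{16}
$$
Replacing $y$ by its real multiples, we see that $|\int upy'|\le2\|\psi'\|\|y\psi\|$. The functions $y\psi$ are dense among the real functions in $\mathcal H_*$. Hence there is a real $\xi\in\mathcal H_*$ with $-\int upy'=\int\xi\psi y$, that is, $(up)'=\xi\psi$. Letting $y\psi\to\psi'-\xi$ in (16), we get
$$
2\int\xi\psi'\ \ge\ (\Omega/27)^2+\|\xi\|^2+\|\phi\|^2. \tag{17}
$$

As $\varepsilon\to0$, the functions $up/(\psi+\varepsilon)$ tend to $\phi$ in $L^2$. Their derivatives
$$
\xi\,\frac\psi{\psi+\varepsilon}-u\psi'\frac{\psi^2}{(\psi+\varepsilon)^2}
$$
tend to $\xi-u\psi'$ in $L^2$. So $\phi\in H^1$ and $\xi=\phi'+u\psi'$, and the left side of (17) is $2T$.

Finally, Lemma 1 with $k=0$ gives $\|u\psi'\|\le2\Omega+\|\phi\|$. With (17), this proves (14). $\Box$

*Proof of Lemma 2.* Take $u,\phi,T$ from Lemma 3 with $\ell=2^{-mk}L$, where the integer $k$ will be fixed below. For large $L$, condition (R) and (14) give
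$$
\Omega(L)\le2^{-k}\Omega(\ell)\le C2^{-k}\sqrt T. \tag{18}
$$
For a real function $b$ put
$$
Y_b=\tfrac12\,[u(A)b(Q)+b(Q)u(A)] .
$$
Then $V_\theta^*Y_bV_\theta=Y_{b(\cdot+\theta)}$. We shall also use the function $d(x)=|x|\min(1,|x|/L)$, which satisfies $\|d\tilde\psi\|\le\sqrt2\,\Omega(L)$.

*Step 1: the equation for $b$.* Let $\chi=iu\psi'$. For bounded $b$, the definition of $g_Y$ gives
$$
g_{Y_b}(\theta)=\int b(\theta+x)j(x)dx,\qquad j=\mathrm{Re}\big[\overline{\tilde\psi}\,\tilde\chi+x\,\overline{\tilde\phi}\,\tilde\psi\big].
$$
By Plancherel's theorem and (14),
$$
\int j\,dx=0,\qquad\int xj\,dx=T,\qquad\int d\,|j|\,dx\le C\,\Omega(L)\sqrt T. \tag{19}
$$

Fix a real Schwartz function $\zeta$ with $\int\zeta(\theta)e^{is\theta}d\theta=1$ for $|s|\le1$. Put $\zeta_L=L^{-1}\zeta(\cdot/L)$ and
$$
w_x(\theta)=\int_0^x[\zeta_L(\theta+t)-\zeta_L(\theta)]dt,\qquad N=\int w_x\,j(x)dx .
$$
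Suppose that $b$ is integrable and its Fourier transform is supported in $[-1/L,1/L]$. Then $b'=\zeta_L*b'$, so that $b(\theta+x)-b(\theta)-xb'(\theta)=(w_x*b')(\theta)$. By (19),
$$
g_{Y_b}=(Tb+N*b)'. \tag{20}
$$

*Step 2: its solution.* The norm $\|h\|_*=\|h\|_1+\sup_\theta|\theta h(\theta)|$ is submultiplicative under convolution. We claim that $\|w_x\|_*\le Cd(x)$. For $|x|\le L$ this follows from the mean value theorem applied to $\zeta_L$. For $|x|>L$ we estimate the two terms of $w_x$ separately, using $|\theta|\le|\theta+t|+|x|$ in the first.

By (18) and (19), $\|N\|_*\le C2^{-k}T$, with an absolute constant $C$. Fix $k$ so that $\|N\|_*\le T/2$. From now on the constants may depend on $m$.

The function $F(\theta)=\int_{\theta/L'}^{\theta/L}\beta(t)dt$ satisfies
$$
F'=\beta_L-\beta_{L'},\qquad|F(\theta)|\le\min\big(1,\,C(L'/|\theta|)^3\big).
$$
So $\|F\|_*\le CL'$, and the Fourier transform of $F$ is supported in $[-1/L,1/L]$. The Neumann series
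$$
b=T^{-1}\sum_{n\ge0}(-N/T)^{*n}*F
$$
defines a real solution of $Tb+N*b=F$. Its Fourier transform is supported in the same interval, and
$$
\sup|b(\theta)|\le2/T,\qquad\sup|\theta b(\theta)|\le CL'/T. \tag{21}
$$
By (20), the bounded selfadjoint operator $Y=Y_b$ has $g_Y=\beta_L-\beta_{L'}$.

*Step 3: the norm of $Y\psi_\theta$.* Suppose that a function $c$ satisfies $|c(x)-c_0-c_1x|\le c_2d(x)$. Then
$$
\|u\,c(Q)\psi\|\le|c_0|\|\phi\|+|c_1|\|u\psi'\|+\sqrt2\,c_2\Omega(L),
$$
$$
\|c(Q)\phi\|\le|c_0|\|\phi\|+(|c_1|+c_2)\|\phi'\| .
$$
By (14) and (18),
$$
\|Y_c\psi\|\le C\sqrt T\,\big(|c_0|/L+|c_1|+c_2\big). \tag{22}
$$
If $h$ is bounded and its Fourier transform is supported in $[-1/L,1/L]$, Bernstein's inequality gives $\sup|h^{(n)}|\le L^{-n}\sup|h|$. Hence (22) yields
$$
\|Y_{h(\cdot+\theta)}\psi\|\le C\sqrt T\,L^{-1}\sup|h|. \tag{23}
$$
Taking $h=b$ and using (21), we get $\|Y\psi_\theta\|\le C/(L\sqrt T)$.

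To obtain the decay in $\theta$, write
$$
\theta\,b(x+\theta)=(x+\theta)b(x+\theta)-x\,b(x+\theta).
$$
To the first term apply (23) with $h(x)=xb(x)$. To the function $xb(x+\theta)$ apply (22) with $c_0=0$, $c_1=b(\theta)$ and $c_2=2\sup|b|$. By (21) and $L'\ge L$,
$$
|\theta|\,\|Y\psi_\theta\|\le CL'/(L\sqrt T).
$$
Finally, (18) gives $1/(L\sqrt T)\le C/(L\Omega(L))=CK(L)^{-1/2}$. $\Box$
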